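# Planning with any positive budget stabilizes exponentially stabilizable Lipschitz systems with hybrid inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many model calls per time step a planner needs to stabilize a black-box, discrete-time system with continuous and discrete inputs. The dynamics must be globally Lipschitz on $\mathbb R^m$, have a known equilibrium input, and be exponentially stabilizable in open loop. The state is measured, the model is exact, and only model calls are charged. We prove that if the model can be called at arbitrary states, every positive budget suffices: one deterministic planner, which knows none of the constants, makes each such system exponentially input-to-state stable. A small budget is paid for in overshoot and decay time. We bound both from above. For unconstrained inputs, $m\ge2$ and at least one call per step, we give lower bounds that match up to one state dimension and logarithmic factors. If the model can only be run forward from known states, a deterministic planner can stabilize the whole class without disturbances exactly when it has more than one call per step on average. If it also restarts its search from the current state at each step, as optimistic planning does, no finite budget is enough. Finally, when all modes share the equilibrium and there are no disturbances, a randomized controller achieves almost sure exponential convergence with no calls at all.

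*Key words:* Planning; hybrid-input nonlinear systems; stability analysis; computational budget

## 1 Introduction

We consider the stabilization of nonlinear systems that have both continuous and discrete inputs, using a model that can be called only $n$ times per sampling period. Lal, Morărescu, Daafouz and Buşoniu [13] developed two optimistic planners for such hybrid-input systems, OPHIS and SOPHIS, and related the budget $n$ to near-optimality. They require $\gamma L<1$, where $\gamma$ is the discount factor and $L$ the Lipschitz constant of the dynamics. They leave stability open.

Stability guarantees for optimization-based control typically ask that some resource be large enough: the horizon [8], the discount factor [18], or the planning budget [6]. The required amount grows as the system becomes harder to stabilize. One might therefore expect a minimal computation rate for stabilization, similar to the minimal bit rate of networked control [19].

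Our main result is that **there is no such minimal rate**. Take any globally Lipschitz system, with a known equilibrium input, that can be exponentially stabilized at all. Then one call per step, or one call every thousand steps, is enough to stabilize it, provided that the model can be called at any state and the results can be stored. The same planner works for all these systems. It needs no Lipschitz constant, no Lyapunov function and no contraction condition, and it tolerates disturbances.

The difficulty is that a Lipschitz map can have unrelated behavior at each scale of the state space. With a small budget, the state crosses scales much faster than they can be learned. Our planner does not try to keep up. It learns a narrow band of scales, called a wall, far enough from the state that the work is finished before the state arrives. The state cannot escape through the wall, which is then lowered at whatever speed the budget allows.

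The threshold depends on how the model is accessed:

| Planner | Budget needed to stabilize the whole class | Result |
|---|---|---|
| Deterministic, calls at arbitrary states | any $n>0$, also with disturbances | Theorems 6, 10 |
| Deterministic, forward simulation only | exactly $n>1$, without disturbances | Theorems 9, 10 |
| Deterministic, new search from the current state at each step | no finite $n$ | Theorem 10 |
| Randomized, all modes share the equilibrium | $n=0$, almost surely, without disturbances | Theorem 11 |

A small budget has a high price. For our planner, the decay time and the logarithm of the overshoot are at most of order $1+N/n$, up to logarithmic factors, where $N$ is an explicit power of the open-loop overshoot. For unconstrained inputs and state dimension at least two, Theorem 7 shows that every planner with $n\ge1$ pays such a price, with one dimension fewer in the exponent of $N$.

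The closest planning result is [6], which proves stability for finite input sets and sufficiently large budgets. Recent work treats stopping criteria for value iteration [7], plant-model mismatch [16], and the sample complexity of Lyapunov-based control [12]. In adaptive control, universal stabilizers exist for linear systems [15], and exponentially large transients are unavoidable [5]. For unknown Lipschitz dynamics, Xie and Guo [21] showed that deterministic feedback without a model fails once the Lipschitz bound reaches $3/2+\sqrt2$, even for scalar systems with an additive input. The case $n=0$ of Theorem 10 is a limitation of the same kind. To our knowledge, it was not known that an arbitrarily slow simulator removes it.

Section 2 states the problem and Section 3 recalls the methods we build on. Section 4 gives the algorithms, Section 5 their analysis, and Section 6 concludes. All proofs are in the supplementary material after the references.

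## 2 Problem statement

The system is
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad u_k=(c_k,d_k),\tag{1}$$
with state $x_k\in\mathbb R^m$, continuous input $c_k\in\mathcal C$, discrete input $d_k\in\{0,\dots,p\}$, and unknown disturbance $w_k$. The set $\mathcal C\subseteq\mathbb R^q$ is a product of closed intervals containing $0$, bounded or not. The input set of [13] corresponds to $\mathcal C=[0,1]$. All norms are maximum norms. We call $u=(0,0)$ the zero input, and trajectories with $w\equiv0$ nominal.

**Assumption 1.** *We have $f(0,(0,0))=0$, and there is $L>1$ such that for all $x,x',c,c',d$:*
$$\|f(x,(c,d))-f(x',(c',d))\|\le L(\|x-x'\|+\|c-c'\|).$$

As in [13], the dependence on $d$ is arbitrary. In particular, modes other than $0$ need not have an equilibrium at the origin.

**Assumption 2.** *There are $K\ge1$ and $\lambda\in(0,1)$ such that from every $x_0$, some input sequence gives a nominal trajectory with $\max\{\|x_k\|,\|c_k\|\}\le K\lambda^k\|x_0\|$ for all $k\ge0$.*

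A *planner with budget* $n\in[0,\infty)$ knows $m$, $\mathcal C$, $p$ and $n$. At step $k$ it measures $x_k$, makes at most $\lfloor n(k+1)\rfloor-\lfloor nk\rfloor$ calls to $f$, and chooses $u_k$. Unused calls are lost. Following [13], only calls are charged, so memory and other computation are free.

A planner is *forward* if each call is made at a state that was measured or was returned by an earlier call. It is *re-rooted* if each call at step $k$ is made at $x_k$ or at a state returned earlier during the same step.

**Definition 3.** A planner *robustly stabilizes* $f$ if there are $\Gamma\ge1$ and $\mu\in(0,1)$ such that, for all $x_0$, all disturbances and all $k$,
$$\max\{\|x_k\|,\|c_k\|\}\le\Gamma\max\Big\{\mu^k\|x_0\|,\ \max_{l<k}\mu^{k-1-l}\|w_l\|\Big\}.\tag{2}$$
It *stabilizes* $f$ if this holds for $w\equiv0$.

We call $\Gamma$ the overshoot and $1/\log(1/\mu)$ the decay time. Assumption 2 is necessary for (2), even for a controller with full knowledge of $f$.

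## 3 Previous planning and stabilization methods

Optimistic planning for discrete [9], continuous [4] and hybrid [13] inputs grows a tree of input sequences from the measured state. In receding horizon, it applies the first input found and starts again. These planners are therefore re-rooted. The real-time variant in [20] plans from a predicted state while earlier inputs are being applied. We use that idea in Section 4.2.

Several other ingredients are borrowed. Checking a plan against a sampled model with inflated transitions is standard in abstraction-based control, see e.g. [11]. Shrinking a range slowly and enlarging it after a violation is the zooming strategy of quantized control [3]. Building a barrier at finite speed ahead of a spreading front recalls fire confinement [2]. Sharing time among guesses of unknown constants goes back to [14], and redrawing a controller at random after each failure to [1]. Our lower bounds hide small wells in a function, as is classical in optimization [17].

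## 4 Algorithms

The *scale* of $x\ne0$ is $\sigma(x)=\lfloor\log_2\|x\|\rfloor$. All three algorithms proceed in *moves*, which are finite input sequences applied without interruption.

### 4.1 Wall planner

For $s\in\mathbb Z$ and $j\ge1$, the *chart* $(s,j)$ is the table of values $f(x,(c,d))$ for all $d$ and all $(x,c)\in2^{s-j}\mathbb Z^{m+q}$ with $\|x\|,\|c\|\le2^s$ and $c\in\mathcal C$. We write $[y]$ for $y$ rounded toward zero onto the grid of the chart in use. Scale $s$ is *$j$-ready* if the charts $(s+1,j),\dots,(s+j,j)$ are stored.

**Selecting a move.** Let $s=\sigma(x)$, and let $j$ be the largest integer for which $s$ is $j$-ready. For $i\le j$, a *plan of grade $i$* is a sequence $u_0,\dots,u_{t-1}$, with $1\le t\le i^2$, of inputs from one chart $(s+h,j)$, with $1\le h\le i$, that passes the following test. Every sequence with
$$y_0=x,\qquad\|y_{l+1}-f([y_l],u_l)\|\le2^{s+h-i}\tag{3}$$
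must satisfy $\|y_l\|\le2^{s+h}$ for all $l\le t$, and $\|y_t\|<2^s$. This is a finite test on stored data.

The planner applies a plan of smallest grade. If $x=0$, or there is no such $j$, or there is no plan, the move is one step of zero input.

**Storing charts.** The *$j$-wall at* $b\in\mathbb Z$ consists of the charts $(s,j)$ with $b<s\le b+j^3+j$. It makes the scales $b,\dots,b+j^3$ $j$-ready, and costs at most
$$Q_j=(j^3+j)(p+1)(2^{j+1}+1)^{m+q}$$
calls. Define
$$\tau_j=\lceil(2j^2Q_j+1)/n\rceil+j^2.\tag{4}$$

The calls are shared among *builders* $j=1,2,\dots$. Number the available calls $1,2,\dots$, and give call number $2^a(2v+1)$ to builder $2^a+(v\bmod2^a)$. Builder $j$ then receives at least one of any $2j^2$ consecutive calls.

Builder 1 stores all charts, in some fixed order. Each builder $j\ge2$ builds one $j$-wall after another. It chooses the next position from the current state $x$ by
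$$b\leftarrow\begin{cases}b-1,&\text{if it has a previous position }b\text{ and }\|x\|<2^{b+j^3+1},\\ \sigma(x)+j^3\tau_j,&\text{otherwise.}\end{cases}\tag{5}$$

**Algorithm 1: wall planner**

```
apply the zero input until the state is first nonzero
for each step from then on do
    if no move is in progress then
        each builder j ≥ 2 that has no wall yet, or has finished its wall,
            chooses a new position by (5)
        select a move
    end if
    give the calls of this step to the builders; keep all charts
    apply the next input of the move
end for
```

Only finitely many builders have received calls at any time. The others need to remember only the first nonzero state.

### 4.2 Forward planner and randomized controller

Let $\delta_j=j^{-2j}$ and $R>0$. A *$(j,R)$-sequence* consists of $j$ inputs with $c\in\mathcal C\cap\delta_jR\,\mathbb Z^q$ and $\|c\|\le j^2R$. It *succeeds from* $x$ if the nominal trajectory from $x$ stays within norm $j^2R$ and ends within norm $R/2$. The *$(j,R)$-cells* are the half-open cubes of the grid $\delta_jR\,\mathbb Z^m$.

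Let $B_j$ be a bound, independent of $R$, on the number of calls needed to simulate every $(j,R)$-sequence from one point in each cell meeting $\{\|x\|\le jR\}$. For $n>1$, put $t_j=\lceil B_j/(n-1)\rceil$.

Algorithm 2 runs on a virtual copy of the plant, started at $x_0$, as fast as the budget allows. Each virtual step costs one call. At step $k$, the real plant receives the input of virtual step $k$.

**Algorithm 2: forward planner**

```
for phase j = 1, 2, ... do
    apply the zero input for t_j steps
    R ← ‖x‖   (if R = 0, apply the zero input forever)
    loop   /* one stage */
        empty the table
        while the stage has lasted fewer than t_j steps do
            if ‖x‖ < R then apply the zero input for one step
            else if ‖x‖ > jR then go to the next phase
            else
                if the cell of x has no entry then
                    simulate all (j,R)-sequences from x
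                    store one that succeeds; if none does, go to the next phase
                end if
                apply the entry of the cell of x
            end if
        end while
        R ← R/2
    end loop
end for
```

The last algorithm makes no calls. A *table of order $j$ for scale $s$* assigns a $(j,2^s)$-sequence to each $(j,2^s)$-cell meeting $\{\|x\|\le2^{s+1}\}$. To *draw* a table, choose $j\ge1$ with probability $2^{-j}$, and then a table of that order uniformly.

**Algorithm 3: randomized controller**

```
while x ≠ 0 do
    s ← σ(x); if scale s has no table, draw one
    apply the entry of the cell of x
    if the resulting state has norm at least 2^s then   /* failure */
        discard the table of scale s
    end if
end while
apply the zero input forever
```

### 4.3 Discussion

None of the algorithms uses $L$, $K$ or $\lambda$. They are designed to locate the limits of what is possible, and their transients make them impractical at small budgets.

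Algorithm 1 uses feedback, but its uncharged search over stored data can be long. Algorithm 2 pays for all of its search in calls, so the sufficiency of a small budget is not an artifact of that convention. However, it relies on exact prediction and gives no guarantee under disturbances.

## 5 Analysis

Section 5.1 describes single moves and walls, and Section 5.2 derives the main guarantee. Section 5.3 gives lower bounds on the transient. Section 5.4 treats restricted access to the model.

### 5.1 Moves and walls

Let $T$ be the smallest integer with $K\lambda^T\le1/8$. Let $I$ be the smallest integer with $I\ge\sqrt T$ and $2^I\ge32KTL^T$. Define
$$J=I+\lceil\log_2(2L)\rceil,\qquad G=J^3,\qquad\tau=\tau_J.$$

**Lemma 4.** *Under Assumptions 1 and 2, consider a move of Algorithm 1 that starts at $x$.*

*a) It lasts at most $J^2$ steps. Every state and continuous input during the move, including the final state, has norm at most $2^G\max\{\|x\|,\omega\}$. Here $\omega$ is the largest disturbance norm at earlier steps of the move.*

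*b) If $s=\sigma(x)$ is $J$-ready and the disturbances during the move have norm at most $2^{s-J}$, the move ends at norm less than $2^s$.*

Part a) limits the damage done by plans based on charts that are too coarse. In particular, such a plan cannot jump over a $J$-wall.

**Lemma 5.** *Under Assumptions 1 and 2, suppose that the $J$-wall at $b$ is stored when a move starts, and that the disturbances during the move have norm at most $2^{b-J}$. If the move starts at norm less than $2^{b+G+1}$, it ends at norm less than $2^{b+G}$.*

### 5.2 Stability with any positive budget

Define
$$\alpha=\frac{\log(L/\lambda)}{\log(1/\lambda)}.$$
The notation $\tilde O$ hides powers of $\log(2K)$ and constants that depend on $m,q,p,L,\lambda$, but not on $n$.

**Theorem 6.** *For every $n>0$, Algorithm 1 robustly stabilizes every system that satisfies Assumptions 1 and 2. Specifically:*

*a) Inequality (2) holds with $\mu=2^{-1/\tau}$ and $\Gamma=2^{6G\tau+2}$. Hence both $\log\Gamma$ and $1/\log(1/\mu)$ are*
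$$\tilde O\big(1+K^{\alpha(m+q)}/n\big).$$

*b) $\limsup_k\|x_k\|\le2^{2G+J+1}\limsup_k\|w_k\|$.*

Thus, under Assumption 1, a system can be stabilized with a tiny budget if and only if it can be stabilized with full knowledge of $f$. The steady-state gain in b) does not depend on the budget.

### 5.3 The price of a small budget

The next result holds even for planners that know $L,K,\lambda$ and call the model at arbitrary states.

**Theorem 7.** *Fix $m\ge2$, $q\ge1$, $p\ge0$, $\mathcal C=\mathbb R^q$, $L>1$ and $\lambda\in(0,1)$. There is a constant $C$ such that the following holds for all large $K$, with $\underline N=K^{\alpha(m+q-1)}$. For every $n\ge0$ and every planner with budget $n$, possibly randomized, there are a system satisfying Assumptions 1 and 2 with these constants, and an initial state of norm $1$, whose nominal closed-loop trajectory satisfies:*

*a) with probability at least $1/2$,*
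$$\sup_k\log\|x_k\|\ge\frac{\underline N}{C(n+1)\log^2K}-\log(2K);$$

*b) with probability $1$,*
$$\liminf_{k\to\infty}\frac{\log\|x_k\|}{k}\ge-\frac{C(n+1)\log K}{\underline N}.$$

The term $n+1$ appears because the plant itself reveals one value of $f$ per step. For $n\ge1$, Theorems 6 and 7 have the same dependence $1/n$ on the budget, and the same exponent $\alpha$ per dimension. They differ by one dimension, and we do not close this gap.

### 5.4 Restricted access to the model

Algorithms 2 and 3 both rely on the following fact.

**Lemma 8.** *Under Assumptions 1 and 2, there is an integer $j_0\ge2L$, depending only on $L,K,\lambda$, with the following property. For $j\ge j_0$, $R>0$ and $\|x\|\le jR$, some $(j,R)$-sequence succeeds from $x$. Any such sequence nominally takes the whole cell of $x$ to norm less than $R$.*

**Theorem 9.** *For every $n>1$, Algorithm 2 is a forward planner with budget $n$, and it stabilizes every system that satisfies Assumptions 1 and 2.*

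The simulator therefore only has to run faster than real time, by any margin. This is sharp, and the planner must be allowed to keep its lead from one step to the next.

**Theorem 10.** *Let $m=q=1$ and $\mathcal C\supseteq[0,1]$. Take a deterministic planner that is either forward with $n\le1$, or re-rooted with any finite $n$. There is a system satisfying Assumptions 1 and 2, with $K=1$, any $\lambda$, and $L=12(\lceil n\rceil^2+1)$, that the planner does not stabilize. In fact, for each $\ell$ some $x_0\ne0$ gives $|x_\ell|=2^\ell|x_0|$ without disturbances.*

This covers deterministic controllers that make no calls. It also covers OPHIS and SOPHIS with any fixed reward, tuning and budget. It does not exclude their stability when the budget is chosen according to the system.

Randomization changes the picture, if almost sure convergence is acceptable.

**Theorem 11.** *Suppose that Assumptions 1 and 2 hold, that $f(0,(0,d))=0$ for every $d$, and that $w\equiv0$. There is a deterministic $\mu\in(0,1)$ such that, for each $x_0$, Algorithm 3 almost surely gives*
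$$\max\{\|x_k\|,\|c_k\|\}\le\Gamma\mu^k\|x_0\|\quad\text{for all }k.$$
*Here $\Gamma$ is a finite random variable whose law does not depend on $x_0$.*

The reason is that the random tables form walls by chance, at a positive fraction of all scales. There is no conflict with [21] or Theorem 10, because $f$ is fixed before the tables are drawn. We make no claim about the moments of $\Gamma$.

## 6 Conclusions

For globally Lipschitz, exponentially stabilizable hybrid-input systems with a known equilibrium input, stability requires no minimal rate of model calls, as long as the model can be called at arbitrary states. The budget instead governs the transient. Deterministic forward planning has a threshold of exactly one call per step, and deterministic re-rooted planning has no budget that works for the whole class.

Two questions remain. One is the gap of one dimension between Theorems 6 and 7. The other is how to combine these guarantees with near-optimality for a given reward, which our algorithms do not attempt.

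---

# Supplementary material

## List of main notations

| Symbol | Meaning |
|---|---|
| $m,\ q,\ p+1$ | numbers of states, continuous inputs, modes |
| $n$ | budget per step |
| $L;\ K,\lambda$ | Lipschitz constant; stabilizability constants |
| $\Gamma,\ \mu$ | closed-loop overshoot, decay factor |
| $\sigma(x);\ b$ | scale of $x$; position of a wall |
| $J,\ G,\ \tau$ | sufficient resolution, wall width, time per wall |

## Proofs

### Proof of Lemma 4

Write $R=2^s$, so that $R\le\|x\|<2R$. Let $j$ be the resolution used to select the move.

We first show that a plan of grade $I$ exists if $j\ge J$. Choose $h$ with $4K\le2^h<8K$, and put $P=2^hR$. Then $1\le h\le I$ and $T\le I^2$. The trajectory $\bar x_l$ from Assumption 2 has states and inputs of norm at most $P/2$, and $\|\bar x_T\|\le R/4$. Round its first $T$ continuous inputs toward zero onto the grid of chart $(s+h,j)$. They remain in $\mathcal C$.

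For any sequence (3), the error $\epsilon_l=\|y_l-\bar x_l\|$ satisfies $\epsilon_0=0$ and
$$\epsilon_{l+1}\le L\epsilon_l+2L\,2^{-j}P+2^{-I}P\le L\epsilon_l+2^{1-I}P.$$
Hence $\epsilon_l\le16KTL^T2^{-I}R\le R/2$ for $l\le T$. So $\|y_l\|\le P$ and $\|y_T\|\le3R/4$, as required.

a) For a step of zero input, the claim follows from Assumption 1. Otherwise the selected grade is at most $J$: it is at most $j$ if $j<J$, and at most $I$ if $j\ge J$. The move therefore lasts at most $J^2$ steps, and its chart has radius $P=2^{s+h}\le2^J\|x\|$. This also bounds the inputs.

The sequence $y_{l+1}=f([y_l],u_l)$ satisfies (3), so it stays within norm $P$. Comparing the real state with $[y_l]$ gives
$$\|x_{l+1}\|\le P+L(\|x_l\|+P)+\|w_l\|\le4L\max\{P,\|x_l\|,\|w_l\|\}.$$
The total amplification is at most $2^J(4L)^{J^2}$. This is at most $2^G$, because $I\ge5$ implies $\log_2(4L)\le J-4$.

b) Now $j\ge J$, so the selected plan has grade $i\le I$. Since $h\ge1$,
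$$\|x_{l+1}-f([x_l],u_l)\|\le L2^{s+h-j}+2^{s-J}\le2^{s+h-i}.$$
Thus the real trajectory satisfies (3), and it ends at norm less than $2^s$. □

### Proof of Lemma 5

If the initial norm is less than $2^b$, apply Lemma 4a). Otherwise the initial scale $s$ lies in $[b,b+G]$ and is $J$-ready. By Lemma 4b), the final norm is less than $2^s\le2^{b+G}$. □

### Proof of Theorem 6

We may assume $x_0\ne0$. Otherwise the state remains zero until some $x_{k_0}=w_{k_0-1}\ne0$, and the estimate started at $k_0$ implies (2).

a) We follow builder $J$ only. Its successive position choices divide time into *epochs* $e=0,1,\dots$, each made of one or more whole moves. Any $t$ consecutive steps offer at least $nt-1$ calls, and a move lasts at most $J^2$ steps. By (4), each epoch therefore lasts at most $\tau$ steps.

Let $k_e$ be the first step of epoch $e$ and $\xi_e=x_{k_e}$. Let $b_e$ be the position chosen at that step, $H_e=2^{b_e}$, and $\omega_e$ the largest disturbance norm in the epoch. Put $\Lambda=2^{G\tau}\ge2^{G+2}$. By Lemma 4a), for $k$ in epoch $e$,
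$$\max\{\|x_k\|,\|c_k\|\}\le\Lambda\max\Big\{\|\xi_e\|,\max_{k_e\le l<k}\|w_l\|\Big\},\qquad\|\xi_{e+1}\|\le\Lambda\max\{\|\xi_e\|,\omega_e\}.\tag{6}$$

If $b_e$ comes from the first case of (5), then $\|\xi_e\|<2^{G+2}H_e$. If it comes from the second case, then
$$\Lambda\|\xi_e\|/2<H_e\le\Lambda\|\xi_e\|.\tag{7}$$
In both cases $\|\xi_e\|\le\Lambda H_e$. We claim that
$$H_{e+1}\le\max\{H_e/2,\ \Lambda^4\omega_e\}.\tag{8}$$

Suppose first that $\omega_e\le H_e/\Lambda$.

- If $b_e$ comes from the first case, the wall at $b_{e-1}=b_e+1$ is already stored and $\|\xi_e\|<2^{b_{e-1}+G+1}$. Lemma 5 applies to each move of the epoch in turn, and gives $\|\xi_{e+1}\|<2^{b_e+G+1}$.
- If $b_e$ comes from the second case, (6) and (7) give $\|\xi_{e+1}\|<2H_e$.

Either way, the next choice uses the first case of (5), so $H_{e+1}=H_e/2$.

Suppose instead that $\omega_e>H_e/\Lambda$. Then $\|\xi_e\|\le\Lambda^2\omega_e$, and $\|\xi_{e+1}\|\le\Lambda^3\omega_e$ by (6). Either $H_{e+1}=H_e/2$, or $H_{e+1}\le\Lambda^4\omega_e$ by (7). This proves (8).

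Since $H_0\le\Lambda\|x_0\|$, iterating (8) yields
$$H_e\le\max\Big\{2^{-e}\Lambda\|x_0\|,\ \max_{e'<e}2^{e'+1-e}\Lambda^4\omega_{e'}\Big\}.$$
Let $k$ lie in epoch $e$ and $l$ in epoch $e'\le e$. Then $k\le(e+1)\tau$ and $k-l\le(e-e'+1)\tau$. So $2^{-e}\le2\mu^k$ and $2^{e'+1-e}\le4\mu^{k-l}$. Substituting in (6), with $\|\xi_e\|\le\Lambda H_e$, gives (2) with $\Gamma=4\Lambda^6$.

Finally, $T=\log K/\log(1/\lambda)+O(1)$, so $KL^T=O(K^\alpha)$ and $2^J=\tilde O(K^\alpha)$. Hence $Q_J=\tilde O(K^{\alpha(m+q)})$ and $G=\tilde O(1)$, which gives the stated orders.

b) Assume $\limsup\|w_k\|<\omega<\infty$, and let $b$ be the smallest integer with $2^{b-J}\ge\omega$. By a), the trajectory is bounded. Builder 1 therefore eventually makes $J$-ready every scale $s\ge b$ that the trajectory visits.

At all sufficiently late times, a move from a scale $s\ge b$ lowers the scale, and a move from norm less than $2^b$ ends at norm less than $2^{b+G}$. So eventually all moves start at norm less than $2^{b+G}$. By Lemma 4a), all later states have norm at most $2^{b+2G}\le2^{2G+J+1}\omega$. Let $\omega$ decrease to $\limsup\|w_k\|$. □

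### Proof of Theorem 7

Constants in this proof depend only on $m,q,L,\lambda$, and $K$ is large.

**The systems.** The state is $x=(r,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$, with $y$ absent if $m=2$. The coordinate $r$ decays through a sequence of windows, each containing a hidden target. Missing a target creates a small error $z$, which grows and can only be removed by a very large input.

Put
$$\epsilon=\frac1{\log K},\qquad\nu=(1-\epsilon)\lambda,\qquad\beta=\frac{\log(1/\nu)}{\log(L/\nu)},$$
$$C_0=4L\lambda^{-2m},\qquad A=\frac K{C_0},\qquad\theta=\frac{\lambda^2(L-1)}{2C_0},\qquad\delta=\Big(\frac{4\lambda^{-m-2}}{\theta K}\Big)^{1/\beta}.$$
Then $\theta<1$, $\nu\ge\lambda^{4/3}$ and $\nu^{1-\beta}L^\beta=1$. Also $1/\beta=\alpha+O(\epsilon)$, so $\delta$ is within constant factors of $K^{-\alpha}$.

Let $Z$ be the grid of mesh $2\delta$ in $[1-\epsilon,1]\times[0,1/2]^{m+q-2}$, anchored at a corner. It has $|Z|\ge\underline N/(C'\log K)$ points, for a constant $C'$.

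For $s\in\mathbb Z$, let $a_s=\lambda^{-ms}$ and $W_s=[\lambda^{2/3}a_s,\lambda^{-2/3}a_s]$. The $\delta a_s$-neighborhoods of these windows are disjoint, because $m\ge2$. Choose *targets* $\zeta_s\in a_sZ$ and define
$$g=\max\Big\{(\sqrt\lambda\|c\|-|r|)_+,\ \sup_s\min\big\{(\delta a_s-\operatorname{dist}(r,W_s))_+,\ \|(r,y,c)-\zeta_s\|\big\}\Big\}.$$
For every $d$, the dynamics are
$$\begin{aligned}r^+&=\nu\max\{|r|,\|c\|\},\\ y^+&=\nu\,(c^{(1)},y^{(1)},\dots,y^{(m-3)}),\\ z^+&=\min\big\{\max\{L|z|,g\},\ (L\|x\|-\|c\|/A)_+\big\}.\end{aligned}\tag{9}$$
Maxima and minima preserve Lipschitz bounds, so Assumption 1 holds.

**Stabilizability.** Let $\rho_s$ be the first coordinate of $\zeta_s$. *Block $s$* consists of the following $m$ inputs.

1. The first input has norm $\nu^{1-m}\rho_s$.
2. For $l=m-2,\dots,1$, the next input has $c^{(1)}$ equal to $\nu^{-l}$ times the $y^{(l)}$-coordinate of $\zeta_s$. Its other entries are zero.
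3. The last input is the $c$-part of $\zeta_s$.

If the first input has norm at least $|r|$, then all the others satisfy $\|c\|\le r$, and $(r,y,c)=\zeta_s$ at the last one.

Given $x\ne0$, take the smallest $s$ with $a_s\ge2AL\|x\|$, and apply blocks $s,s-1,s-2,\dots$. The very first input has norm at least $AL\|x\|$. It therefore produces $z=0$ and $\|y\|\le r$, and (9) preserves the latter inequality.

At the start of each later block,
$$\|c\|/r\in[(1-\epsilon)^{1-m},(1-\epsilon)^{-m-1}]\subset[1,\lambda^{-1/2}].$$
So the blocks fit together, and the first term of $g$ vanishes after time $0$. The second term vanishes at the last input of each block. At the other positive times, $r=(1+O(\epsilon))\lambda^{-l}a_{s'}$ for some $s'$ and $1\le l\le m-1$. This lies outside the enlarged windows, so the second term vanishes there too.

Thus $z$ remains zero. At time $k$, the state and input have norm at most $2\lambda^{k+1-m}a_s\le K\lambda^k\|x\|$. This proves Assumption 2.

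**Trajectories that miss targets.** Say that $(x,c)$ *touches* $\zeta\in a_sZ$ if $\|(r,y,c)-\zeta\|<\delta a_s$. A pair touches at most one point of $\bigcup_sa_sZ$. The value of $f$ at that pair depends on the targets only through whether this point is a target.

Start at $x_0=(1,0,0)$. For any inputs, $r>0$, $z\ge0$ and $\|y\|\le r$, so $\|x\|=\max\{r,z\}$. Call a step a *reset* if $\|c\|\ge\frac{L-1}2A\|x\|$. A reset gives
$$r^+\ge\theta K\|x\|.\tag{10}$$
At any other step, with $L'=(L+1)/2$,
$$z^+\ge\min\{\max\{Lz,g\},\ L'\|x\|\}\ge L'z.\tag{11}$$

Let $\Phi=\max\{z,r^{1-\beta}z^\beta\}$, so that $\Phi\le\|x\|$. This quantity does not decrease at non-reset steps. Indeed, either $z^+\ge Lz$, and we use $r^+\ge\nu r$ and $\nu^{1-\beta}L^\beta=1$, or $z^+\ge L'\|x\|\ge\Phi$.

Call a non-reset step *penalized* if $g\ge\lambda\delta r$. Such a step gives $z^+\ge\lambda\delta r$ and $\Phi^+\ge\nu\delta^\beta r$. A non-reset step is penalized if $r\in W_s$ and $\zeta_s$ is not touched. It is also penalized if $\|c\|>\lambda^{-2/3}r$. Hence an unpenalized non-reset step has $r^+\le\lambda^{1/3}r$.

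An *episode* starts at time $0$ or just after a reset, and runs up to the state where the next reset is applied. Suppose that an episode starts with $r\ge a_s$ and does not touch $\zeta_s$. Because $\nu\ge\lambda^{4/3}$, the coordinate $r$ cannot jump down over $W_s$. So $r\ge\lambda^{2/3}a_s$ up to and including the first penalized step. After that step, $\Phi\ge\lambda^2\delta^\beta a_s$. Throughout the episode, therefore,
$$\|x\|\ge\lambda^2\delta^\beta a_s=\frac{4a_{s+1}}{\theta K}.\tag{12}$$
By (10), the next episode also starts with $r\ge a_s$. By induction, for each $s\le0$,
$$\|x_k\|\ge a_s/K\quad\text{if the plant has not touched }\zeta_s\text{ before time }k.\tag{13}$$

Now suppose that no target is touched, and that an episode starts with $r=\bar r\in[a_s,a_{s+1})$. At most $3m+1$ unpenalized steps can precede the first penalized one, since each shrinks $r$ by the factor $\lambda^{1/3}$ or more. By (11), after $\ell\ge3m+2$ steps of the episode,
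$$z\ge\lambda^{m+2}\delta\,\bar r\,(L')^{\ell-3m-2}.$$
Take $D=C''\log K$ with a large enough constant $C''$. Using this bound for $\ell>D$, and (12) for $\ell\le D$, we obtain after any number $\ell$ of steps of the episode
$$\|x\|\ge2^{1+\ell/D}\,\bar r/(\theta K).$$
If a reset is then applied, the next episode starts with $r\ge2^{(\ell+1)/D}\bar r$, by (10). Consequently,
$$\|x_k\|\ge2^{k/D}/K\quad\text{if the plant has touched no target before time }k.\tag{14}$$

**Finding targets takes time.** Choose the targets independently and uniformly. A *query* is a model call or a plant transition. At most $(n+1)k$ queries precede the measurement of $x_k$.

For a), take $k=\lfloor|Z|/(2n+2)\rfloor$ and fix the planner's random bits. Until a target is touched, the queries do not depend on the targets. By a union bound, with probability at least $1/2$ no target is touched before time $k$. Then (14) gives the inequality in a). So a) holds for a set of target choices of positive measure.

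For b), let $Q=\lfloor(n+1)k\rfloor$ and $F=\lceil6(n+1)k/|Z|\rceil$. Fix the random bits and all targets except $\zeta_0,\dots,\zeta_{1-F}$. Suppose that the first $Q$ queries touch all these $F$ targets. Then the targets are determined by the set of $F$ query indices at which they are first touched. To recover them, replay the interaction using the targets known so far, and at each listed index declare the touched point a target. The probability of this event is therefore at most
$$\binom QF|Z|^{-F}\le\Big(\frac{3Q}{F|Z|}\Big)^F\le2^{-F},$$
which is summable in $k$.

By the Borel–Cantelli lemma and (13), almost surely $\|x_k\|\ge\lambda^{mF}/K$ for all large $k$. This gives the inequality in b). By Fubini's theorem, b) holds for almost every choice of targets. Some choice thus satisfies both a) and b). □

### Proof of Lemma 8

Choose $j_0\ge\max\{2L,K+1\}$ such that $Kj\lambda^j\le1/4$ and $jL^j\delta_j\le1/4$ for all $j\ge j_0$. Round the first $j$ inputs from Assumption 2 toward zero onto the grid. They have norm at most $KjR\le j^2R$, and the rounding changes each state by at most $jL^j\delta_jR\le R/4$. The states stay within norm $KjR+R/4\le j^2R$ and end within norm $R/2$.

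Moving the initial state within its cell changes the final state of any $(j,R)$-sequence by at most $L^j\delta_jR\le R/4$. □

### Proof of Theorem 9

All calls are forward calls from $x_0$. A stage of phase $j$ spends at most $B_j$ calls on search. It is immediately preceded by an interval of at least $t_j\ge B_j/(n-1)$ virtual steps, namely the initial wait or the previous stage. These intervals are disjoint for different stages. Determining $u_k$ thus takes at most $k+(n-1)k\le\lfloor n(k+1)\rfloor$ calls. Every input is ready in time, so the real and virtual trajectories coincide.

Phase $j_0$, if it is reached, never ends. Indeed, by Lemma 8 and Assumption 1, each move in its stages ends at norm less than $LR$. After a possible halving of $R$, the next move starts at norm at most $2LR\le j_0R$, and any search succeeds.

In any phase $j$, a stored sequence is only applied in the cell of a point from which it succeeds. So the states and inputs of the moves in a stage have norm at most $(j^2+L^j)R$. A stage lasts at most $t_j+j$ steps, and the initial wait multiplies the norm by at most $L^{t_j}$. If phase $j$ starts at time $k_j$, then throughout the phase, and for its final state,
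$$\max\{\|x_k\|,\|c_k\|\}\le\Gamma_j\,2^{-(k-k_j)/(t_j+j)}\|x_{k_j}\|,$$
with $\Gamma_j$ independent of the trajectory. Concatenating at most $j_0$ such estimates proves (2) for $w\equiv0$. □

### Proof of Theorem 10

Let $\bar n=\lceil n\rceil$ and $M=\bar n^2+1$, so that $L=12M$. The intervals $E_s=[\frac23 2^s,\frac43 2^s]$ cover $(0,\infty)$. Set $\zeta_s=0$ for $s>0$. For $s\le0$, $\zeta_s$ will be one of the $M+1$ *candidates* $8i\,2^s/L$, $i=0,\dots,M$. Define
$$f(x,(c,d))=\min\Big\{2|x|,\ L\inf_s\big(\operatorname{dist}(|x|,E_s)+|c-\zeta_s|\big)\Big\}.$$
Assumption 1 holds. If $|x|\in E_s$, the input $\zeta_s$ belongs to $[0,1]$, is at most $|x|$, and sends $x$ to $0$. So Assumption 2 holds with $K=1$.

Say that $(x,c)$ *touches* a candidate $\zeta$ of index $s$ if $L(\operatorname{dist}(|x|,E_s)+|c-\zeta|)<2|x|$. This requires $2^{s-1}<|x|<2^{s+1}$ and $|c-\zeta|<4\cdot2^s/L$. A pair therefore touches at most one candidate of each index. Untouched candidates do not affect its $f$-value.

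We treat $\ell=1,2,\dots$ in turn. Suppose that $\zeta_s$ is fixed for $s\ge s_1$, and that the earlier runs touched no candidate of lower index. Initially $s_1=1$. Set $\zeta_s=0$ provisionally for $s<s_1-\ell$. Run the planner for $\ell$ steps from $x_0=2^{s_1-\ell}$, computing $f$ without the indices that are still unassigned. Just after step $k$, assign to the index $s=s_1-\ell+k$ a candidate that no call or transition has touched so far. This keeps all earlier answers correct. The state $2^s$ can touch only index $s$, so $x_{k+1}=2x_k$.

We check that an untouched candidate exists. Every call at a step $k'$ is at a state of magnitude at most $2^{\bar n-1}x_{k'}$. For a re-rooted planner, this follows from $|f|\le2|x|$ and the limit of $\bar n$ calls per step. For a forward planner with $n\le1$, induction shows that all states known before the call at step $k'$ have magnitude at most $x_{k'}$.

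Up to step $k$, index $s$ can therefore be touched only by calls in the last $\bar n$ steps and by the transition at step $k$. These touch at most $\bar n^2+1=M$ candidates, so one remains.

The run touches only finitely many indices. Decrease $s_1$ to a value below all of them and below all newly assigned indices. Keep the current $\zeta_s$ for $s\ge s_1$, and continue with the next $\ell$. The resulting single system reproduces all the runs. □

### Proof of Theorem 11

The case $x_0=0$ is trivial, so let $s_0=\sigma(x_0)$. By Lemma 8, each scale has a table of order $j_0$ that never fails. The number of tables of that order is bounded independently of the scale. So each draw produces this table with probability at least some $\pi_0>0$.

Draw in advance an infinite sequence of tables for each scale. Using auxiliary randomness, mark some of the draws that produce this table, so that each draw is marked with probability exactly $\pi_0$. The pairs (order, mark) are then independent and identically distributed over all draws and scales.

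Let $S_s$ be the sum of the orders of the draws at scale $s$ that precede the first marked one. The $S_s$ are independent and identically distributed, with $\mathbb P(S_s=0)=\pi_0$. Also $\mathbb ES_s^2<\infty$, since $S_s$ is a geometric sum of variables with exponential tails. At most $S_s$ moves from scale $s$ fail, and each of these has order at most $S_s$. Every move from scale $s$ has order at most $S_s+j_0$.

Put $\kappa=\lceil\log_2(4L)\rceil$. All modes fix the origin, so a move of order $j$ from scale $s$ keeps its states and inputs within norm
$$L^j(2+j^3)2^s\le2^{s+\kappa j}.$$

Call $b\in\mathbb Z$ a *barrier* if $s+\kappa S_s\le b$ for all $s\le b$. Similar cut points stop one-dimensional rumor processes [10]. Since $\mathbb ES_0<\infty$ and $\pi_0>0$,
$$\mathbb P(b\text{ is a barrier})=\prod_{i\ge0}\mathbb P(\kappa S_0\le i)>0.$$
By the ergodic theorem, barriers almost surely have this positive density in both directions.

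Once a move starts at or below a barrier $b$, all later moves do too. From then on, all states and inputs have norm at most $2^{b+\kappa j_0}$. In particular, this bound holds for all time with $b=b_0$, the first barrier at or above $s_0$.

Between two successful moves from scale $s$, some failed move must lead from a scale $s'<s$ to a scale at least $s$. The total time spent in moves from scale $s$ is therefore at most
$$\Theta_s=(S_s+j_0)\Big(1+\sum_{s'\le s}S_{s'}\mathbf 1\{s'+\kappa S_{s'}\ge s\}\Big).$$
This sequence is stationary and ergodic. Its mean $\bar\Theta$ is finite, by independence and because $\sum_{i\ge1}\mathbb E[S_0\mathbf 1\{\kappa S_0\ge i\}]=\kappa\,\mathbb ES_0^2$.

Almost surely, for all large $\ell$, there is a barrier in $[s_0-2\ell,s_0-\ell]$ and
$$\sum_{s=s_0-2\ell}^{b_0}\Theta_s\le3\bar\Theta\ell.$$
By time $3\bar\Theta\ell$, some move has thus ended below that barrier or at the origin. At all later times, the states and inputs have norm at most $2^{\kappa j_0-\ell}\|x_0\|$.

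Together with the bound from $b_0$, this proves the estimate with $\mu=2^{-1/(3\bar\Theta)}$. The constant $\Gamma$ can be taken as a function of $(S_{s_0+i})_{i\in\mathbb Z}$ alone, so its law does not depend on $x_0$. □
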